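\documentclass[pra,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\vt}{\boldsymbol{\theta}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vG}{\boldsymbol{G}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}

\begin{document}

\title{Geometric convergence of adaptive shot allocation
without the Polyak--\L{}ojasiewicz inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Variational quantum algorithms estimate gradients from finitely many
measurements, or shots. Gu, Lowe, Dub, Coles and Arrasmith proved that their
gCANS rule for allocating these shots converges geometrically on strongly
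convex costs with Lipschitz gradients. Their proof, like the simplest others we
know, bounds the progress of a step by the squared gradient norm and then needs
the Polyak--\L{}ojasiewicz inequality to relate that norm to the error. Here we
prove the full theorem without this second stage. We add a small multiple of
the squared distance from the optimum to the cost, a device known from
deterministic optimization. The gradient norm then cancels, and the only
remaining term is bounded by the definition of strong convexity. The proof
consists of three displayed formulas and quotes no lemma. It also gives
mean-square convergence of the parameters.
\end{abstract}
\maketitle

\section{Introduction}

Variational quantum algorithms (VQAs) use a classical optimizer to tune the
parameters of a quantum circuit~\cite{cerezo}. The optimizer sees the cost only
through random measurement outcomes, so it must decide how many shots to spend
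on each step. Too few shots stall the optimization near the minimum, while too
many waste time on the device.

Several optimizers make this decision adaptively~\cite{balles,kubler,gcans}.
One of them is the global Coupled Adaptive Number of Shots (gCANS) method of Gu
\textit{et al.}~\cite{gcans}. The main theorem of that paper says that an
idealized form of gCANS converges geometrically when the cost is strongly
convex and has a Lipschitz gradient. Its proof combines a variance computation
with two quoted lemmas: a Taylor bound for one step, and the
Polyak--\L{}ojasiewicz (PL) inequality~\cite{polyak,karimi}.

In this work we show that the PL inequality can be dropped with no other lemma
taking its place. The variance computation and one Taylor bound suffice, and we
prove each in a line. The known proof is already short, so the saving is
modest: one of its two lemmas disappears, and one quadratic term is added to
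the quantity being tracked. The tracked quantity is not new, and
Section~\ref{sec:earlier} describes its origin.

We first fix notation and review the existing convergence arguments. We then
recall the gCANS rule, state the theorem, and compare the proofs. The complete
proof is in Appendix~\ref{app:proof}.

\section{Background}

Given a differentiable cost $f:\R^d\to\R$, a fixed starting point $\vt^{(0)}$
and a learning rate $\alpha$, stochastic gradient descent (SGD) computes
\begin{equation}
  \vt^{(t+1)}=\vt^{(t)}-\alpha\,\vg^{(t)},
  \label{eq:sgd}
\end{equation}
where $\vg^{(t)}$ is a random estimate of $\nabla f(\vt^{(t)})$.

\subsection{Gradient Estimators}

In a VQA, the component $g_i^{(t)}$ is the average of $s_i^{(t)}$ independent
single-shot estimates of the $i$th partial derivative. We write
$\sigma_i^{(t)}<\infty$ for the standard deviation of one such estimate. Only
means and variances enter below, and different components may be correlated.

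\subsection{Lipschitz Gradients and Strong Convexity}

Let $L,\mu>0$ and let $\norm{\cdot}$ be the Euclidean norm. The gradient of $f$
is $L$-Lipschitz if
\begin{equation}
  \norm{\nabla f(\vx)-\nabla f(\vy)}\le L\norm{\vx-\vy}
  \label{eq:lip}
\end{equation}
for all $\vx,\vy$. The function is $\mu$-strongly convex if
\begin{equation}
  f(\vx)-f(\vy)+\frac{\mu}{2}\norm{\vx-\vy}^2
  \le \nabla f(\vx)\cdot(\vx-\vy)
  \label{eq:sc}
\end{equation}
for all $\vx,\vy$. Fixing $\vx$ in \eqref{eq:sc} shows that $f(\vy)\to\infty$
as $\norm{\vy}\to\infty$, so $f$ attains its minimum $f^*$ at some point
$\vt^*$.

\subsection{Earlier Convergence Arguments}\label{sec:earlier}

Suppose that $\vg$ is unbiased and satisfies the growth condition
$\E\norm{\vg}^2\le M\norm{\nabla f}^2$. There are two usual ways to deduce
geometric convergence.

The first tracks the cost. A Taylor bound gives an expected decrease
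proportional to $\norm{\nabla f}^2$. Optimizing \eqref{eq:sc} over $\vy$ gives
the PL inequality $\norm{\nabla f}^2\ge2\mu(f-f^*)$, which converts that
decrease into a contraction. This is the argument of Schmidt and Le
Roux~\cite[Secs.~4--6]{schmidt}; see also~\cite{bottou,bollapragada}. It is
used in~\cite{gcans} and reused in~\cite{moussa}, and it is the simplest
earlier proof known to us.

The second tracks $\norm{\vt-\vt^*}^2$. Here $\norm{\nabla f}^2$ appears with
the opposite sign and must be bounded from above, for instance by the
cocoercivity inequality
$\norm{\nabla f(\vx)}^2\le L\,\nabla f(\vx)\cdot(\vx-\vt^*)$. The usual proof
of that inequality applies the Taylor bound twice. Cevher and
V\~u~\cite{cevher} take this route, for smaller steps than gCANS uses. One can
also write the gradient as a mean Hessian applied to $\vt-\vt^*$. Larsson and
Michelusi~\cite{larsson} do this without second derivatives, starting from a
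strengthened form of cocoercivity.

We track a sum of the two quantities, and we owe this idea to two sources. Chen
and Luo~\cite{chenluo} analyze deterministic gradient descent with the Lyapunov
function $f-f^*+\frac{\mu}{2}\norm{\vx-\vt^*}^2$, letting a term
$\norm{\nabla f}^2$ absorb the Taylor remainder. Schmidt and Le
Roux~\cite[Sec.~7]{schmidt} mix cost and distance so that the gradient norm
cancels, obtaining an $O(1/t)$ rate for SGD on convex functions. Our
contribution is to observe that, once the weight $\mu$ is capped at $L/3$, the
same cancellation absorbs all of the gCANS shot noise at every learning rate
allowed in~\cite{gcans}.

\section{\lowercase{g}CANS Shot Allocation Rule}

Gu \textit{et al.} choose the shot counts to maximize a lower bound on the
expected decrease of the cost per shot. This leads them to
\begin{equation}
  s_i^{(t)}=\frac{2L\alpha}{2-L\alpha}\,
  \frac{\sigma_i^{(t)}\sum_{j=1}^d\sigma_j^{(t)}}
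       {\norm{\nabla f(\vt^{(t)})}^2}.
  \label{eq:rule}
\end{equation}
An implementation has to estimate the right-hand side. As in~\cite{gcans}, the
theorem concerns the rule with exact values.

Two degenerate cases need a convention. If $\nabla f(\vt^{(t)})=0$, the run has
reached the minimum and stays there, with $\vg^{(t)}=0$. If $\sigma_i^{(t)}=0$,
the $i$th component is noiseless and $(\sigma_i^{(t)})^2/s_i^{(t)}$ is read as
zero.

\section{Convergence Analysis}

We work under the six assumptions of~\cite{gcans}, with the same numbering.
They hold for every component $i$ and step $t$. The means and variances are
conditional on the history before step $t$.
\begin{enumerate}
  \item $\E[g_i^{(t)}]=\partial_i f(\vt^{(t)})$.
  \item $\Var[g_i^{(t)}]=(\sigma_i^{(t)})^2/s_i^{(t)}$.
  \item The cost satisfies \eqref{eq:sc}.
  \item Its gradient satisfies \eqref{eq:lip}.
  \item The learning rate is fixed, with $0<\alpha<\min\{1/L,2/\mu\}$.
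  \item The shot counts are given by \eqref{eq:rule}.
\end{enumerate}
The following is Theorem~1 of~\cite{gcans} with explicit constants.

\begin{theorem}[Geometric convergence of gCANS]\label{thm:main}
Suppose Assumptions 1--6 hold. Put $m=\min\{\mu,L/3\}$ and
\begin{equation}
  V(\vx)=f(\vx)-f^*+\frac m2\norm{\vx-\vt^*}^2 .
  \label{eq:V}
\end{equation}
Then $\gamma=1-\alpha m$ lies in $(0,1)$, and for all $t\ge0$ the iterates
\eqref{eq:sgd} satisfy
\begin{equation}
  \E[f(\vt^{(t)})]-f^*\le\E[V(\vt^{(t)})]\le\gamma^t\,V(\vt^{(0)}).
  \label{eq:main}
\end{equation}
\end{theorem}

To see why $V$ is convenient, note that moving along $-\nabla f$ lowers it at
the rate
\[
  \nabla V(\vx)\cdot\nabla f(\vx)
  =\norm{\nabla f(\vx)}^2+m\,\nabla f(\vx)\cdot(\vx-\vt^*).
\]
The first term offsets the shot noise and the finite step length. The second is
at least $mV(\vx)$, directly by the definition \eqref{eq:sc}.

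\section{Discussion}

Both earlier routes leave a multiple of $\norm{\nabla f}^2$ in the one-step
estimate and need a further inequality to remove it. Tracking $V$ avoids this,
with three consequences:
\begin{enumerate}[i)]
  \item The proof uses \eqref{eq:lip} once, along the step, and \eqref{eq:sc}
  once, between the iterate and the minimizer. It needs no PL inequality,
  cocoercivity, auxiliary minimization or second derivative.
  \item The same estimate controls the parameters, since \eqref{eq:main} gives
  $\E\norm{\vt^{(t)}-\vt^*}^2\le 2\gamma^tV(\vt^{(0)})/m$.
  \item For $L\ge3\mu$ the rate is $1-\alpha\mu$. The proof in~\cite{gcans}
  gives $1-\alpha\mu/2$, and the argument of~\cite[Sec.~6]{schmidt} applied to
  gCANS gives $1-\alpha\mu(1-L\alpha/2)$. Appendix~\ref{app:remarks} matches or
  improves the rate of~\cite{gcans} for $L<3\mu$ as well.
\end{enumerate}

The variance computation and the Taylor bound are common to our proof and that
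of~\cite{gcans}, and we claim no novelty for them. The PL argument also keeps
advantages of its own: it contracts the expected cost gap at each step, and it
covers nonconvex costs that satisfy the PL inequality. Neither property is part
of the theorem. Finally, we do not claim that $\gamma$ is optimal;
see~\cite{kassing} for optimal asymptotic rates of SGD on twice continuously
differentiable costs.

\begin{thebibliography}{99}

\bibitem{cerezo}
M.~Cerezo \textit{et al.}, Variational quantum algorithms,
Nat. Rev. Phys. \textbf{3}, 625 (2021).

\bibitem{balles}
L.~Balles, J.~Romero, and P.~Hennig, Coupling adaptive batch sizes with
learning rates, in \textit{Proceedings of UAI} (2017).

\bibitem{kubler}
J.~M. K\"ubler, A.~Arrasmith, L.~Cincio, and P.~J. Coles, An adaptive optimizer
for measurement-frugal variational algorithms, Quantum \textbf{4}, 263 (2020).

\bibitem{gcans}
A.~Gu, A.~Lowe, P.~A. Dub, P.~J. Coles, and A.~Arrasmith, Adaptive shot
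allocation for fast convergence in variational quantum algorithms,
arXiv:2108.10434 (2021).

\bibitem{polyak}
B.~T. Polyak, Gradient methods for the minimisation of functionals,
USSR Comput. Math. Math. Phys. \textbf{3}, 864 (1963).

\bibitem{karimi}
H.~Karimi, J.~Nutini, and M.~Schmidt, Linear convergence of gradient and
proximal-gradient methods under the Polyak--\L{}ojasiewicz condition,
in \textit{Proceedings of ECML PKDD} (2016).

\bibitem{schmidt}
M.~Schmidt and N.~Le~Roux, Fast convergence of stochastic gradient descent
under a strong growth condition, arXiv:1308.6370 (2013).

\bibitem{bottou}
L.~Bottou, F.~E. Curtis, and J.~Nocedal, Optimization methods for large-scale
machine learning, SIAM Rev. \textbf{60}, 223 (2018).

\bibitem{bollapragada}
R.~Bollapragada, R.~Byrd, and J.~Nocedal, Adaptive sampling strategies for
stochastic optimization, arXiv:1710.11258 (2017).

\bibitem{moussa}
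C.~Moussa, M.~H. Gordon, M.~Baczyk, M.~Cerezo, L.~Cincio, and P.~J. Coles,
Resource frugal optimizer for quantum machine learning, arXiv:2211.04965
(2022).

\bibitem{cevher}
V.~Cevher and B.~C. V\~u, On the linear convergence of the stochastic gradient
method with constant step-size, arXiv:1712.01906 (2017).

\bibitem{larsson}
E.~G. Larsson and N.~Michelusi, Unified analysis of decentralized gradient
descent: a contraction mapping framework, arXiv:2503.14353 (2025).

\bibitem{chenluo}
L.~Chen and H.~Luo, A unified convergence analysis of first order convex
optimization methods via strong Lyapunov functions, arXiv:2108.00132 (2021).

\bibitem{kassing}
S.~Kassing and T.~Kruse, Optimal asymptotic rates for (stochastic) gradient
descent under the local PL-condition: a geometric approach, arXiv:2605.14663
(2026).

\end{thebibliography}

\onecolumngrid
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

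\begin{proof}
Condition on the history before step $t$, drop the superscript $(t)$, and write
$\vG=\nabla f(\vt)$. By Assumptions 1, 2 and 6, and because $L\alpha<1$,
\begin{equation}
  \E\norm{\vg}^2=\norm{\vG}^2+\sum_{i=1}^d\Var[g_i]
  \le\Big(1+\frac{2-L\alpha}{2L\alpha}\Big)\norm{\vG}^2
  \le\frac{3}{2L\alpha}\norm{\vG}^2 .
  \label{eq:moment}
\end{equation}
Since $m\le L/3$, the gradient $\nabla V(\vx)=\nabla f(\vx)+m(\vx-\vt^*)$ is
$\frac{4L}{3}$-Lipschitz. By the Cauchy--Schwarz inequality,
\begin{equation}
  V(\vt-\alpha\vg)-V(\vt)
  =-\int_0^\alpha \vg\cdot\nabla V(\vt-r\vg)\,dr
  \le-\alpha\,\vg\cdot\nabla V(\vt)+\frac{2L\alpha^2}{3}\norm{\vg}^2 .
  \label{eq:step}
\end{equation}
Take expectations, using $\E[\vg]=\vG$ and \eqref{eq:moment}. The terms in
$\norm{\vG}^2$ cancel:
\begin{equation}
  \E[V(\vt-\alpha\vg)]-V(\vt)
  \le-\alpha\,\vG\cdot\nabla V(\vt)+\alpha\norm{\vG}^2
  =-\alpha m\,\vG\cdot(\vt-\vt^*)
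  \le-\alpha m\,V(\vt).
  \label{eq:contract}
\end{equation}
The last inequality is \eqref{eq:sc} at $\vx=\vt$, $\vy=\vt^*$, together with
$m\le\mu$. Averaging over the history gives
$\E[V(\vt^{(t+1)})]\le\gamma\,\E[V(\vt^{(t)})]$, and $0<\gamma<1$ because
$0<\alpha m<1/3$. Since $0\le f-f^*\le V$, induction on $t$ gives
\eqref{eq:main}.
\end{proof}

\section{Role of the Constants}\label{app:remarks}

The following remarks are not needed for Theorem~\ref{thm:main}.

\textit{Rounding and larger learning rates.} Extra shots only lower the
variances in \eqref{eq:moment}, so the counts \eqref{eq:rule} may be rounded
up. For a general weight $0<m\le\mu$ and any $0<\alpha<2/L$, the remainder in
\eqref{eq:step} is $\frac12(L+m)\alpha^2\norm{\vg}^2$. By the first inequality
in \eqref{eq:moment}, its expectation is at most $\alpha\norm{\vG}^2$ whenever
$(L+m)(2+L\alpha)\le4L$. The same proof therefore gives \eqref{eq:main} for all
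$0<\alpha<2/L$, with
\[
  m=\min\Big\{\mu,\;L\,\frac{2-L\alpha}{2+L\alpha}\Big\},
  \qquad \gamma=1-\alpha m\in(0,1).
\]

\textit{Well-conditioned costs.} In Theorem~\ref{thm:main}, suppose $L<3\mu$,
so that $m=L/3$. Put $a=f(\vt)-f^*$ and $b=\frac12\norm{\vt-\vt^*}^2$.
Integrating $\nabla f$ from $\vt^*$ to $\vt$ gives $a\le Lb$. Also
\eqref{eq:sc} at $\vx=\vt^*$ gives $a\ge\mu b$, so $\mu\le L$. Now
\[
  \vG\cdot(\vt-\vt^*)\ge a+\mu b
  =\frac{L+\mu}{L+m}\,(a+mb)+\frac{\mu-m}{L+m}\,(Lb-a)
  \ge\frac{L+\mu}{L+m}\,V(\vt).
\]
Using this in the last step of \eqref{eq:contract} improves the rate to
$1-\alpha(L+\mu)/4\le1-\alpha\mu/2$.

\textit{Why expanding the squared distance is not enough.} One might hope for a
still shorter proof that uses only the Lipschitz bound and the strong
monotonicity of $\nabla f$. These two properties do not imply convergence. On
$\R^2$, let $A=\mu I+\sqrt{L^2-\mu^2}\,J$, where $J$ is rotation by a right
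angle. Then $\vx\cdot A\vx=\mu\norm{\vx}^2$ and $\norm{A\vx}=L\norm{\vx}$, so
the field $A\vx$ has both properties. Put it in place of $\nabla f(\vx)$ in
Assumptions 1, 2 and 6, with all $\sigma_i>0$. The first inequality in
\eqref{eq:moment} is then an equality, and
\[
  \E\norm{\vt-\alpha\vg}^2
  =\Big(1-2\alpha\mu+L\alpha+\frac{L^2\alpha^2}{2}\Big)\norm{\vt}^2 .
\]
For $L\ge2\mu$ this factor exceeds one at every admissible learning rate. Any
proof must therefore use more about the field than these two properties. Ours
uses the fact that it is a gradient, through the integral in \eqref{eq:step}.

\end{document}
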